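# Can summary statistics replace price trajectory data when metaorder durations respond to prices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Market impact is usually calibrated from a few numbers per metaorder, assuming that the duration of the order is independent of the price path. We remove this assumption. Prices follow a Brownian motion plus a deterministic impact curve, the trading rate is fixed, only prices during execution are recorded, and the duration is a bounded stopping time with an unknown rule. For rules that tilt a continuous duration law by a bounded factor, we compute the efficient Fisher information of every linear record of the trajectory. The full trajectory loses nothing, while the VWAP cost alone has zero information. Any finite list of prices and average prices taken at fixed fractions of the duration has information of rank at most two. For such a list, detecting a change of size $\varepsilon$, in a direction that is detectable under independent durations, takes either $\Theta(\varepsilon^{-2})$ or $\exp(\Theta(\varepsilon^{-2}))$ orders, and we determine which. Without the bound on the tilt, identification itself can fail. A market with no impact and a market whose square-root impact is at most one fifth of the price noise can produce exactly the same joint law of duration and VWAP cost.

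## 1 Introduction

A large order moves the price against the trader who executes it. This effect is measured on metaorders, each of which is commonly reduced to its duration and one or two summary statistics, such as the VWAP (volume weighted average price) cost or the final price. Li et al. (2022) asked what is lost in this reduction. By comparing Fisher information matrices, they showed that a few prices, including one taken at an early fraction of the duration, can be more efficient than the VWAP cost. The gains they report are constant factors.

In their experiment the duration is drawn first and the price path afterwards. They flag the exogeneity of order characteristics as a possible source of bias, with traders who learn the model in mind. It also fails in a more direct way, because orders are cancelled or extended in response to the price. The duration is then a stopping time, and the analyst rarely knows the rule behind it.

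In this paper we determine the value of trajectory data in that situation. We keep the Brownian price model, with a fixed trading rate, known volatility and prices recorded during execution. The first two results assume that durations have a continuous law on an interval, which the price path may tilt by at most a factor $\Lambda>1$. This factor can be arbitrarily close to one.

1. **The information in any linear record** (Theorem 1). Only those statistics count that are values of a martingale at the stopping time. For square-integrable changes of the drift, the efficient information is the squared norm of an explicit projection. The full trajectory keeps all of its information and the VWAP cost keeps none. Prices at fixed fractions of the duration add nothing to the final price, whereas prices at fixed clock times approach full efficiency.

2. **An exponential gap** (Theorem 2). Consider any finite list of prices and window averages at fixed fractions of the duration. At most two linear functionals of the impact curve are accessible at the parametric rate. A change of size $\varepsilon$ that preserves them, but is detectable under exogenous durations, requires $\exp(\Theta(\varepsilon^{-2}))$ orders. If power is required only when durations are in fact exogenous, there is exactly one further regime, $\Theta(\varepsilon^{-4})$.

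3. **Exact non-identification** (Theorems 3 and 4). With unrestricted stopping rules, distinct impact curves can generate identical laws of such summaries. For VWAP data with two possible durations and nonnegative changes in expected cost, we give a necessary and sufficient condition.

### 1.1 Related Works and Motivation

#### 1.1.1 Market Impact Estimation

Calibration from summary statistics goes back at least to Almgren et al. (2005). Much of the evidence on the square-root law relates final prices to order sizes (Tóth et al., 2011; Zarinelli et al., 2015). It is known that such measurements are biased when the executed quantity depends on the price; see Bouchaud et al. (2018, Chapter 12). Our question is whether any procedure can remove the bias, and at what cost.

Neuman and Zhang (2023) and Neuman et al. (2023) estimate propagators nonparametrically from trajectories on a fixed horizon. Fujiwara et al. (2026) show that Wiener–Hopf deconvolution cannot identify asymptotic impact decay under long-memory order flow and diffusive prices. Their obstruction concerns one estimand built from second moments. Ours arises from a different mechanism and applies to every procedure that uses the record. We know of no earlier efficiency bound for impact estimation under an unknown stopping rule.

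#### 1.1.2 Stopping Rules and Asymptotic Statistical Inference

The upper bounds in the polynomial regimes use the identities of Wald (1944). That martingale methods tolerate adaptive censoring of a fully observed path is classical (Aalen, 1978). Theorem 1 is a tangent space calculation in the sense of Bickel et al. (1993). Bounded tilts come from sensitivity analysis (Rosenbaum, 2002), and the rate $n^{-1/4}$ is familiar from parametric models with singular information (Rotnitzky et al., 2000).

Matching many moments to obtain logarithmic lower bounds is an idea of Lepski et al. (1999) and Cai and Low (2011). The difficulty here is that the matching must be done by a non-anticipating rule with a prescribed duration law. We solve this problem in power series and turn the solution into a stopping rule with Wick polynomials (Janson, 1997). Theorem 4 combines a separation argument in the style of Strassen (1965) with inequalities of Borell (1985) and Ehrhard (1983).

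### 1.2 Roadmap and Outline

Section 2 sets up the experiment. Section 3 computes the Fisher information and compares sampling strategies. Section 4 treats summary statistics and contains the main result, Theorem 2. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Basic Setup and Framework

### 2.1 Background and Model

A buy order is executed at a fixed rate $v$ until time $T$. We measure prices in units of the volatility, so that

$$S_t=S_0+\mu(t)+W_t,\qquad 0\le t\le T. \tag{1}$$

Here $W$ is a standard Brownian motion. The impact curve $\mu$ is deterministic and absolutely continuous, with $\mu(0)=0$.

**Example 1.** A propagator model has $\mu(t)=f(v)\int_0^tG(s)\,ds$. The square-root law is $\mu(t)=y\sqrt t$, where $y=Y\sqrt v$ and $Y$ is a constant.

A *stopping rule* is a stopping time $T$ for the filtration generated by the price and by independent randomization.

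**Assumption 1 (Duration Law).** The law $F$ of $T$ has no atoms and has support $[a,b]$, where $0<a<b<\infty$. We write $\bar F(s)=F((s,b])$.

**Assumption 2 (Bounded Selection).** For a fixed $\Lambda\in(1,\infty)$, the conditional law of $T$ given $W$ is $\rho_tF(dt)$, where $\rho$ is measurable and adapted to $W$, and

$$\Lambda^{-1}\le\rho_t\le\Lambda,\qquad \int\rho_t\,F(dt)=1,\qquad \mathbb E\rho_t=1. \tag{2}$$

We denote this class by $\mathcal R_\Lambda$. Each member is a stopping rule: stop when $\int_a^t\rho_sF(ds)$ first reaches an independent uniform variable. The *exogenous* rule is $\rho\equiv1$.

### 2.2 Statistical Experiment and Asymptotic Inference

Let $H=L^2[0,b]$, with norm $|\cdot|$, and let $P_t$ be multiplication by $\mathbf 1_{[0,t]}$.

**Definition 1.** A *design* is a family of closed subspaces $V_t\subseteq P_tH$ whose orthogonal projections $\Pi_t$ depend measurably on $t$. The *record* of an order consists of $T$ and the integrals $\int\varphi\,dS$ for $\varphi\in V_T$. A *summary design* has

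$$V_t=\{\psi(\cdot/t)\mathbf 1_{[0,t]}:\psi\in V\},$$

where $V$ is a finite-dimensional space of piecewise affine functions on $[0,1]$, with jumps allowed.

**Example 2.** The price $S_{\tau T}$ corresponds to $\psi=\mathbf 1_{[0,\tau]}$. The VWAP cost $T^{-1}\int_0^T(S_t-S_0)\,dt$ corresponds to $\psi(u)=1-u$. An average over $[\tau T,\tau'T]$ also has a piecewise affine weight. Thus every experiment in Section 2.2.1 of Li et al. (2022) that uses only prices during execution is a summary design. The full trajectory has $V_t=P_tH$.

We compare the curves $\mu$ and $\mu+\varepsilon\nu$, where $\nu(t)=\int_0^th(s)\,ds$. In a parametric model, $\nu$ is the derivative of the curve in some direction of the parameter.

**Assumption 3 (Direction).** Either $h\in L^2[0,b]$, or the design is a summary design and $h\in L^1[0,b]$.

In both cases there are $h_t\in V_t$ with $\langle h_t,\varphi\rangle=\int\varphi h$ for all $\varphi\in V_t$, and $\sup_t|h_t|<\infty$. When the rule is known to be exogenous, the Fisher information for $\varepsilon$ is

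$$\mathcal I_0(\nu)=\int|h_t|^2F(dt).$$

This is the quantity compared by Li et al. (2022).

**Definition 2.** Fix $\alpha\in(0,1/2)$. Let $N(\varepsilon)$ be the least $n$ for which some test of $\mu$ against $\mu+\varepsilon\nu$, based on $n$ i.i.d. records, has both error probabilities at most $\alpha$ for all rules in $\mathcal R_\Lambda$. Define $N_{\rm ex}(\varepsilon)$ in the same way, except that only the exogenous rule is allowed under $\mu+\varepsilon\nu$.

Clearly $N_{\rm ex}\le N$. The number $N_{\rm ex}$ describes an analyst whose durations really are exogenous, but who cannot assume so when rejecting $\mu$. Tests may depend on $F,\Lambda,\mu,\nu$ and $\varepsilon$.

**Definition 3.** The *core* of a design is

$$C=\{\varphi\in L^2(\bar F(s)\,ds):P_t\varphi\in V_t\text{ for }F\text{-almost every }t\}.$$

The core consists of the recorded integrals that can be accumulated in real time, without knowing when the order will end.

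**Lemma 1.** Under Assumption 1, the core of a summary design is one of $\{0\}$, $\operatorname{span}\{1\}$, $\operatorname{span}\{s\}$ and $\operatorname{span}\{1,s\}$. It contains $1$ exactly when $1\in V$, and it contains $s$ exactly when $V$ contains $u\mapsto u$.

## 3 Fisher Information under an Unknown Stopping Rule

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. Define

$$\mathcal I(\nu)=\sup_{\varphi\in C\setminus\{0\}}\frac{\big(\int_0^b\bar F\varphi h\,ds\big)^2}{\int_0^b\bar F\varphi^2\,ds}, \tag{3}$$

with $\mathcal I(\nu)=0$ if $C=\{0\}$.

**Theorem 1.** Under Assumptions 1–3, for every design,

$$\lim_{\varepsilon\downarrow0}\varepsilon^2N(\varepsilon)=\lim_{\varepsilon\downarrow0}\varepsilon^2N_{\rm ex}(\varepsilon)=\frac{4z_\alpha^2}{\mathcal I(\nu)}\in(0,\infty].$$

*Proof.* See Appendix A.2.

The limit does not depend on $\Lambda$. If $\mathcal I(\nu)>0$ and $\varphi^\star$ attains (3), the estimator

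$$\hat\varepsilon=\frac{\sum_{i\le n}\int_0^{T_i}\varphi^\star\,d(S^i-\mu)}{\sum_{i\le n}\int_0^{T_i}\varphi^\star h\,ds}$$

satisfies $\sqrt n(\hat\varepsilon-\varepsilon)\Rightarrow\mathcal N(0,1/\mathcal I(\nu))$ under every rule in $\mathcal R_\Lambda$. This follows from the Itô isometry and the central limit theorem.

### 3.1 Sampling Strategy along the Price Trajectory

Formula (3) and Lemma 1 give the following values, where $0=t_0<\dots<t_k=b$ are fixed clock times.

| Record | Core | $\mathcal I(\nu)$ |
|---|---|---|
| Full trajectory | $L^2(\bar F\,ds)$ | $\int\bar Fh^2=\mathcal I_0(\nu)$ |
| $S_{t_1\wedge T},\dots,S_{t_k\wedge T}$ | step functions on the grid | $\sum_j\big(\int_{t_{j-1}}^{t_j}\bar Fh\big)^2\big/\int_{t_{j-1}}^{t_j}\bar F$ |
| $S_T$ and VWAP cost | $\operatorname{span}\{1,s\}$ | the supremum (3) over affine $\varphi$ |
| $S_{\tau_1T},\dots,S_{\tau_kT},S_T$ | $\operatorname{span}\{1\}$ | $(\mathbb E\nu(T))^2/\mathbb ET$ |
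| VWAP cost | $\{0\}$ | $0$ |

**Corollary 1.** Under Assumptions 1–3, the quadratic form $\mathcal I$ of a summary design has rank at most two. No summary design has more information than the final price together with the VWAP cost.

**Remark 1.** The fourth row does not depend on the fractions $\tau_j$, so the benefit of an early price found by Li et al. (2022) disappears. The reason is that $\tau T$ is not a stopping time. Early prices remain useful when taken at fixed clock times: for $h\in L^2$, the second row converges to the first as the mesh tends to zero.

## 4 The Summary Designs

### 4.1 The Number of Orders Required

Zero information rules out the parametric rate but does not say what replaces it. For a summary design, let $\mathbf e$ list those of the functions $1,s$ that lie in $C$, and put

$$m(t)=\int_0^t\mathbf e(s)h(s)\,ds,\qquad a\le t\le b.$$

Set $m=0$ if $C=\{0\}$. The symbol $\asymp$ denotes equality up to positive factors that are bounded above and below as $\varepsilon\downarrow0$.

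**Theorem 2.** Under Assumptions 1–3, consider any summary design and any direction with $\mathcal I_0(\nu)>0$.

1. If $\int m\,dF\ne0$, then $N_{\rm ex}(\varepsilon)\asymp N(\varepsilon)\asymp\varepsilon^{-2}$.
2. If $\int m\,dF=0$ and $m\not\equiv0$ on $[a,b]$, then $N_{\rm ex}(\varepsilon)\asymp\varepsilon^{-4}$ and $\log N(\varepsilon)\asymp\varepsilon^{-2}$.
3. If $m\equiv0$ on $[a,b]$, then $\log N_{\rm ex}(\varepsilon)\asymp\log N(\varepsilon)\asymp\varepsilon^{-2}$.

*Proof.* See Appendix A.3.

If $\mathcal I_0(\nu)=0$, the two curves already give the same records under the exogenous rule, so the classification is complete. The smallest change detectable from $n$ orders has order $n^{-1/2}$, $n^{-1/4}$ or $(\log n)^{-1/2}$.

Every linear family of curves with more than $\dim C$ parameters contains a nonzero direction with $\int m\,dF=0$. Three parameters always suffice. In such a direction the summary needs at least exponentially many orders. The trajectory needs $O(\varepsilon^{-2})$, by Wald's identity for any bounded $\varphi$ with $\int\bar F\varphi h\ne0$.

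The mechanism is that a stopping rule can cancel about $\varepsilon^{-2}$ terms in the Hermite expansion of the record's density. The core is the only obstruction.

### 4.2 Identifiability without Bounded Selection

We now drop Assumption 2. Two curves are *observationally equivalent* if there are stopping rules, one for each curve, under which the records have exactly the same law.

**Theorem 3.** Let $F$ be a law as in Assumption 1, and let $h\in L^1[0,b]$ satisfy $\int\nu\,dF=0$.

(a) Suppose the record is $(T,S_T)$, and let $t_0\in[a,b]$ be a zero of $\nu$. For every $\varepsilon>0$, the curves $\mu$ and $\mu+\varepsilon\nu$ are observationally equivalent. The common duration law can be taken to be $(1-q)F+q\delta_{t_0}$, where

$$q=2\Phi\Big(\frac{\varepsilon\,(\max_{[a,b]}\nu-\min_{[a,b]}\nu)}{2\sqrt a}\Big)-1.$$

(b) Suppose also that $\int\!\int_0^tsh(s)\,ds\,F(dt)=0$, and take any summary design. There are $b'>b$ and an extension of $h$ to $[0,b']$ such that $\mu$ and $\mu+\varepsilon\nu$ are observationally equivalent for every $\varepsilon>0$ and every curve $\mu$ on $[0,b']$. The common duration law is $(1-q)F+q\delta_{b'}$, with $q<1$ and $q=O(\varepsilon)$.

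*Proof.* See Appendix A.4.

For VWAP data, no moment condition is needed. Fix $0<t_1<t_2$, and put $w_i(s)=(t_i-s)\mathbf 1_{[0,t_1]}(s)$ and

$$\varrho=\frac{\langle w_1,w_2\rangle}{|w_1||w_2|},\qquad d_i=\frac1{|w_i|}\int_0^{t_i}\nu(s)\,ds.$$

Let $\Phi_\varrho$ be the joint distribution function of two standard normal variables with correlation $\varrho$.

**Theorem 4.** Suppose the record consists of $T$ and the VWAP cost, and $d_1,d_2\ge0$. Then $\mu$ and $\mu+\nu$ are observationally equivalent under rules with values in $\{t_1,t_2\}$ if and only if

$$\Phi_\varrho(d_1/2,d_2/2)\le\tfrac12.$$

*Proof.* See Appendix A.5.

### 4.3 Square-root Law: A Special Case

**Example 3 (Detecting impact).** Take $\mu=0$ and $\nu(t)=\sqrt t$, under Assumptions 1 and 2. With VWAP costs alone, Theorem 2 shows that $\exp(\Theta(\varepsilon^{-2}))$ orders are needed to establish that there is any impact. This holds even if the true durations are exogenous. Recording the final price reduces the number to $\Theta(\varepsilon^{-2})$.

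**Example 4 (Square-root impact against no impact).** In Theorem 4 take $\mu=0$, $\nu(t)=y\sqrt t$ and $t_2=2t_1$. Then $\varrho=5/(2\sqrt7)$, and

$$\Phi_\varrho(0,0)=\frac12-\frac{\arccos\varrho}{2\pi}<0.447.$$

The squared Mahalanobis norm of $(d_1,d_2)$ is $\frac{16}3\big(5-\frac{10\sqrt2}3\big)y^2<(1.24y)^2$. A Gaussian shift of norm $x$ changes a probability by at most $x/\sqrt{2\pi}$, so $\Phi_\varrho(d_1/2,d_2/2)<0.447+0.25y$. The two markets are therefore observationally equivalent for $y\le1/5$. With $Y=1$, this covers participation rates up to 4%.

**Example 5 (Square-root against linear impact).** Let $F$ be uniform on $[a,4a]$. The curves $y\sqrt t$ and $28yt/(45\sqrt a)$ have the same $F$-mean. By Theorem 3(a), they can produce the same law of order size and final price, with $q=2\Phi(13y/30)-1$. For $y=1/5$ this gives $q<0.07$.

## 5 Limitations

The lower bounds describe what the data can establish without assumptions on the rule. They do not assert that traders use the rules we construct, or that the square-root law is an artifact. The constants in Theorem 2 depend on the design, $F$, $\nu$, $\alpha$ and $\Lambda$, and we do not determine the constant in the exponent. Theorem 3(b) uses one additional duration and a chosen extension of the curve.

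The trading rate is fixed throughout. A parametric link between different rates, or between post-trade reversion and the curve $\mu$, can supply information that we have not counted. The upper bounds use model (1), so they do not protect against a predictive signal in the unaffected price. The test attaining $\varepsilon^{-4}$ uses the known volatility, and the exponential upper bound uses Gaussian tails.

## A Appendix

Write $W(\eta)=\int\eta\,dW$, $\mathcal E(\eta)=\exp(W(\eta)-|\eta|^2/2)$ and $\mathcal G_t=\sigma(W(\eta):\eta\in V_t)$. Let $\operatorname{cl}_\kappa(x)$ denote $x$ clipped to $[-\kappa,\kappa]$.

We subtract the known curve $\mu$ from all records. Densities are taken with respect to the law of the record under $\mu$ and the exogenous rule. On $\{T=t\}$, the density is

- $\mathbb E[\rho_t\mid\mathcal G_t]$ under $\mu$ and the rule $\rho$;
- $\mathcal E(\varepsilon h_t)$ under $\mu+\varepsilon\nu$ and the exogenous rule.

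### A.1 Proof of Lemma 1 and a Pairing Lemma

**Lemma 2.** For a summary design under Assumption 1, there are an $F$-preserving involution $t\mapsto t^*$, defined almost everywhere, and uniformly bounded linear maps $A_t:H\to V_t$, measurable in $t$, such that

$$A_t=A_tP_{t\wedge t^*},\qquad A_t\eta=\eta\ \text{ for }\eta\in V_t,\qquad A_tV_{t^*}\subseteq P_tC.$$

*Proof of Lemmas 1 and 2.* Let $C_0$ be the space described in Lemma 1. Clearly $C_0\subseteq C$. Let $\mathcal B\subset(0,1)$ be the finite set of breakpoints of $V$. Let $r_0>1$ be the smallest ratio of consecutive elements of $\mathcal B\cup\{1\}$, with $r_0=2$ if $\mathcal B$ is empty. We claim that, for $t<t'<r_0t$,

$$P_t\text{ is injective on }V_{t'},\qquad V_t\cap P_tV_{t'}=P_tC_0. \tag{4}$$

The last affine piece of an element of $V_{t'}$ starts before $t$, which gives injectivity. The sets $t\mathcal B$ and $t'\mathcal B$ are disjoint, so an element of the intersection has no breakpoint and equals $x+ys$ on $[0,t]$. Its preimage in $V_{t'}$ equals $x+ys$ on $[0,t']$. Hence $x+ytu$ and $x+yt'u$ both lie in $V$, and so do $x$ and $yu$. The reverse inclusion is clear, which proves (4).

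Applying (4) to $\varphi\in C$, with $t,t'$ outside the exceptional null set and tending to $b$, gives $C=C_0$.

Cut $[a,b]$ into $2k$ intervals of equal $F$-mass. Exchange the first with the second, the third with the fourth, and so on, by shifting quantiles. This defines $t^*$. The quantile function is a homeomorphism, so for large $k$ the ratio of the larger to the smaller of $t,t^*$ stays in a compact subset of $(1,r_0)$.

Put $s=t\wedge t^*$. By (4), the sum $P_sV_t+(P_sV_{t^*}\ominus P_sC)$ is direct. To define $A_t\eta$, project $\eta$ orthogonally onto this sum, take the component in $P_sV_t$, and lift it to $V_t$. The three required identities follow.

All these subspaces have constant dimension and vary continuously with $(t,t^*)$ on a compact set of pairs. Hence $A_t$ is measurable and uniformly bounded. ∎

### A.2 Proof of Theorem 1

In $L^2(F;H)$, let $\mathcal V=\{f:f_t\in V_t\text{ a.e.}\}$. The map $\varphi\mapsto(P_t\varphi)_t$ is an isometry from $C$ onto a closed subspace $\mathcal C\subseteq\mathcal V$. Let $(P_t\varphi^\star)_t$ be the projection of $(h_t)_t$ onto $\mathcal C$. Its squared norm is $\mathcal I=\mathcal I(\nu)$.

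*Upper bound.* Suppose $\mathcal I>0$. The statistic $X=\int_0^T\varphi^\star d(S-\mu)$ is recorded. Under the two curves it equals $M_T$ and $M_T+\varepsilon\langle P_T\varphi^\star,h_T\rangle$, respectively, where $M_t=\int_0^t\varphi^\star dW$. For every rule,

$$\mathbb EM_T=0,\qquad\mathbb EM_T^2=\mathcal I,\qquad\mathbb E\langle P_T\varphi^\star,h_T\rangle=\mathcal I.$$

Since $\rho\le\Lambda$, the variables $M_T^2$ are uniformly integrable over $\mathcal R_\Lambda$. Take $n=\lceil x/\varepsilon^2\rceil$ and reject $\mu$ when $\sum_iX_i>n\varepsilon\mathcal I/2$. By Lindeberg's theorem, both errors tend to $\bar\Phi(\sqrt{x\mathcal I}/2)$, uniformly over rules. Thus $\limsup\varepsilon^2N\le4z_\alpha^2/\mathcal I$.

*Lower bound.* Let $\mathcal U$ consist of the finite sums $u_t=\sum_ik_i(t)w_i$ of the following form. For some $s_i<b$, we have $w_i\in P_{s_i}H$, and $k_i$ is bounded, vanishes for $t\le s_i$, and satisfies $\int k_i\,dF=0$. For a small fixed $\kappa$,

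$$\rho_t=1+\sum_ik_i(t)\operatorname{cl}_\kappa(\varepsilon W(w_i))$$

is a rule in $\mathcal R_\Lambda$. Under $\mu$, its record density is $1+\varepsilon W(\Pi_tu_t)+o(\varepsilon)$ in $L^2$. The exogenous density under $\mu+\varepsilon\nu$ is $1+\varepsilon W(h_t)+o(\varepsilon)$. Both paths are therefore differentiable in quadratic mean.

Put $d^2=\int|h_t-\Pi_tu_t|^2F(dt)$ and $n=\lfloor x/\varepsilon^2\rfloor$. By local asymptotic normality (van der Vaart, 1998, Lemma 25.14) and Le Cam's third lemma, the log-likelihood ratio of the two samples converges to $\mathcal N(\mp xd^2/2,xd^2)$ under the two hypotheses. The least sum of errors thus tends to $2\bar\Phi(\sqrt x\,d/2)$. Hence $\liminf\varepsilon^2N_{\rm ex}\ge4z_\alpha^2/d^2$.

It remains to minimize $d$. An element $f\in\mathcal V$ is orthogonal to all $(\Pi_tu_t)_t$ exactly when it is orthogonal to $\mathcal U$. This means that, for each rational $s<b$, the function $t\mapsto P_sf_t$ is $F$-almost everywhere constant on $(s,b]$. These constants are consistent in $s$, so the condition says that $f_t=P_t\varphi$ for a single function $\varphi$. The orthogonal complement is therefore $\mathcal C$, and $\inf_{u\in\mathcal U}d^2=\mathcal I$. ∎

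### A.3 Proof of Theorem 2

Case 1 follows from Theorem 1, because $\mathcal I(\nu)>0$ exactly when $\int m\,dF\neq0$. Below, $K$ denotes constants that do not depend on $t$, $\varepsilon$, the degree of a polynomial, or the small parameter $\delta$.

#### A.3.1 From Power Series to Stopping Rules

Let $p$ be a real polynomial in $D$ orthonormal coordinates $\langle\eta,w_1\rangle,\dots,\langle\eta,w_D\rangle$ of $\eta\in H$. Put $X=(W(w_i))_{i\le D}$, and let $Y$ be an independent standard Gaussian vector. The Wick polynomial of $p$ is $p^\sharp=\mathbb E_Y\,p(X+\mathrm iY)$. The Cameron–Martin formula and the mean value property give

$$\mathbb E[p^\sharp\mathcal E(\eta)]=p(\eta),\qquad\eta\in H. \tag{5}$$

As $\eta$ ranges over a closed subspace, the variables $\mathcal E(\eta)$ span a dense subset of the corresponding $L^2$ space. Hence (5) determines $p^\sharp$, and

$$\mathbb Ep^\sharp=p(0),\qquad\mathbb E[p^\sharp\mid\mathcal G_t]=(p\circ\Pi_t)^\sharp. \tag{6}$$

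Likewise, $p^\sharp$ is known at time $s$ whenever $p=p\circ P_s$.

Suppose $p$ is homogeneous of degree $j\ge1$ and $|p(z)|\le M|z|^j$ on $\mathbb C^D$. Minkowski's inequality and the bound $\mathbb E|Y|^j\le(j+D)^{j/2}$ give

$$|p^\sharp|\le M\big(|X|+\sqrt{j+D}\big)^j,\qquad\|p^\sharp\|_2\le M\big(K\sqrt j\big)^j. \tag{7}$$

A *germ* is a function of $D$ orthonormal coordinates that is real at real points, and is holomorphic and bounded by $M$ on a complex ball of radius $R$ about zero. A family of germs is *uniform* if it is measurable in $t$ and $D,M,R$ can be chosen independently of $t$. Uniformity is preserved by sums, by products, and by composition with uniformly bounded, measurable linear maps.

Let $f^{(j)}$ be the homogeneous part of degree $j$ of a germ $f$. Cauchy's estimate gives $|f^{(j)}(z)|\le M(|z|/R)^j$. For $0<\varepsilon\le\delta$, define

$$[f]=\sum_{j=0}^J\varepsilon^j(f^{(j)})^\sharp,\qquad J=\lfloor\delta^2/\varepsilon^2\rfloor.$$

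A *formal rule* is a family $k_t=1+f_t+g_t-g_{t^*}$, where $f$ and $g$ are uniform families vanishing at zero, and

$$f_t=f_t\circ P_a,\qquad\int f_t\,F(dt)=0,\qquad g_t=g_t\circ P_{t\wedge t^*}.$$

**Lemma 3.** Given a formal rule, for all sufficiently small $\delta$ and all $\varepsilon\le\delta$ there is $\rho\in\mathcal R_\Lambda$ with

$$\sup_t\mathbb E\big|\rho_t-[k_t]\big|\le Ke^{-\delta^2/(8\varepsilon^2)}.$$

*Proof.* Put $\kappa=(1-\Lambda^{-1})/8$, and let $U$ be either $[f_t]$ or $[g_t]$. By (7), the $j$th term of $U$ has $L^2$ norm at most $M(K\delta)^j$. On the event $\{\varepsilon|X|\le\delta\}$, the same bound holds pointwise. There is no constant term. For small $\delta$ it follows that

$$\mathbb EU=0,\qquad\|U\|_2\le\kappa,\qquad\mathbb P(|U|>\kappa)\le\mathbb P(|X|>\delta/\varepsilon)\le Ke^{-\delta^2/(4\varepsilon^2)}.$$

Let $U^\flat=\operatorname{cl}_\kappa(U)-\mathbb E\operatorname{cl}_\kappa(U)$. Then $|U^\flat|\le2\kappa$, and the Cauchy–Schwarz inequality gives

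$$\mathbb E|U-U^\flat|\le2\,\mathbb E\big[|U|;\,|U|>\kappa\big]\le Ke^{-\delta^2/(8\varepsilon^2)}.$$

Define

$$\rho_t=1+[f_t]^\flat-\int[f_s]^\flat F(ds)+[g_t]^\flat-[g_{t^*}]^\flat.$$

This variable is known at time $t\wedge t^*$, has mean one, and satisfies $|\rho_t-1|\le8\kappa$. Its $F$-integral is one, because the involution preserves $F$. Thus (2) holds. The error bound follows since $\int[f_s]F(ds)=0$. ∎

#### A.3.2 Solving the Formal Equations

Define $Q:H\to C$ by requiring that $P_aQ\eta$ be the orthogonal projection of $\eta$ onto $P_aC$. This is well defined by Lemma 1. We have $Q=QP_a$, and $QP_t\varphi=\varphi$ for $\varphi\in C$ and $t\ge a$.

**Lemma 4.** Let $\ell_t$ be a uniform family with $\ell_t(0)=1$ and

$$\int\ell_t(P_t\varphi)\,F(dt)=1\quad\text{for all small }\varphi\in C. \tag{8}$$

Then there is a formal rule with $k_t=\ell_t$ near zero on $V_t$.

*Proof.* Set

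$$f_t(\eta)=\ell_t(P_tQ\eta)-1,\qquad g_t(\eta)=\ell_t(A_t\eta)-\ell_t(P_tQA_t\eta).$$

These define a formal rule, by (8) and Lemma 2. Let $\eta\in V_t$. Since $A_t\eta=\eta$, we have $1+f_t(\eta)+g_t(\eta)=\ell_t(\eta)$. Also $A_{t^*}\eta$ lies in $P_{t^*}C$, on which $P_{t^*}Q$ is the identity. Hence $g_{t^*}(\eta)=0$. ∎

**Lemma 5.** If $\int m\,dF=0$, there is a formal rule $k'$ such that

$$\ell_t(\eta)=k'_t(\Pi_t\eta)\,e^{\langle h_t,\eta\rangle} \tag{9}$$

satisfies (8). If $m\equiv0$, one can take $k'\equiv1$.

*Proof.* For $\varphi=y\cdot\mathbf e$ we have $\langle h_t,P_t\varphi\rangle=y\cdot m(t)$. This settles the case $m\equiv0$.

Otherwise let $L$ be the span of the range of $m$, and let $\chi(z)=(e^z-1)/z$. The matrix

$$B(y)=\int\chi(y\cdot m)\,mm^{\top}dF$$

is positive definite on $L$ at $y=0$. It is therefore invertible on the complexification of $L$ for small complex $y$. Define the holomorphic function

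$$c(y)=-B(y)^{-1}\int\chi(y\cdot m)\,m\,dF.$$

Then $c(0)=0$ and $\int(1+c(y)\cdot m)\,\chi(y\cdot m)\,m\,dF=0$. Take the dot product with $y$, and use $\int(1+c(y)\cdot m)\,dF=1$. This gives

$$\int(1+c(y)\cdot m)\,e^{y\cdot m}\,dF=1. \tag{10}$$

Write $Q\eta=y(\eta)\cdot\mathbf e$, and set $k'_t(\eta)=1+c(y(\eta))\cdot m(t)$. This is a formal rule with $g=0$, and (10) is exactly (8). ∎

#### A.3.3 Lower Bounds

*The exponential bound.* Suppose $\int m\,dF=0$. Take $k'$ and $\ell$ from Lemma 5, and then $k$ from Lemma 4. Let $\rho$ and $\rho'$ be the rules that Lemma 3 assigns to $k$ and $k'$, using the same $\delta$. We compare the records under $(\mu,\rho)$ and $(\mu+\varepsilon\nu,\rho')$.

Replacing $\rho_t$ and $\rho'_t$ by the signed weights $[k_t]$ and $[k'_t]$ changes each law by at most $Ke^{-\delta^2/(8\varepsilon^2)}$ in total variation. By (6), the first signed law has density $[\ell_t]$.

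In the second, each recorded integral $W(\eta)$ is shifted by $\varepsilon\langle h_t,\eta\rangle$. Its density $q_t$ is a polynomial times an exponential. By (5), for $\eta\in V_t$,

$$\mathbb E[q_t\mathcal E(\eta)]=e^{\varepsilon\langle h_t,\eta\rangle}\,\mathbb E\big[[k'_t]\mathcal E(\eta)\big]=\sum_{j\le J}\sum_{i\ge0}\varepsilon^{i+j}p_{ij}(\eta),$$

where $p_{ij}(\eta)=(k_t')^{(j)}(\Pi_t\eta)\langle h_t,\eta\rangle^i/i!$. Using (7) and $(i+j)^{i+j}\le(2e)^{i+j}\,i!\,j!$, we obtain, for $j\le J$,

$$\varepsilon^{i+j}\|p_{ij}^\sharp\|_2\le M(K\varepsilon)^i\big(K\varepsilon\sqrt j\big)^j\le M(K\delta)^{i+j}.$$

Fix $\delta$ so small that Lemma 3 applies and $K\delta\le1/4$. Then $\sum\varepsilon^{i+j}p_{ij}^\sharp$ converges in $L^2$, and its sum is $q_t$ by (5). By (9), the terms with $i+j\le J$ add up to $[\ell_t]$. The remaining terms have total norm $O(2^{-J})$.

The two actual record laws are therefore within total variation distance $O(e^{-c_0/\varepsilon^2})$, for some $c_0>0$. A test with both errors at most $\alpha$ requires $n$ times this distance to be at least $1-2\alpha$. Hence $\log N\ge c_0\varepsilon^{-2}-O(1)$ in cases 2 and 3. In case 3 we have $\rho'\equiv1$, so the bound also holds for $N_{\rm ex}$.

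*The quartic bound.* In case 2, the family $\ell_t(\eta)=1+\langle h_t,\eta\rangle$ satisfies (8). Lemmas 3 and 4 give a rule whose record density $p$ under $\mu$ is exponentially close in $L^1$ to $\tilde p=1+\varepsilon W(h_t)$. Let $q=\mathcal E(\varepsilon h_t)$. Comparing both densities with the positive part of $\tilde p$ gives

$$\mathbb E(\sqrt p-\sqrt q)^2\le2\,\mathbb E|p-\tilde p|+2\,\mathbb E\frac{(\tilde p-q)^2}{q}=O(\varepsilon^4).$$

The last step uses Taylor's formula and $\sup_t|h_t|<\infty$. Squared Hellinger distance is subadditive over independent records, so $N_{\rm ex}$ is at least a constant times $\varepsilon^{-4}$.

#### A.3.4 Upper Bounds

*The quartic bound.* In case 2, choose $\varphi\in C$ such that $m_\varphi(t)=\int_0^t\varphi h$ is not identically zero on $[a,b]$. Consider the recorded statistic

$$\Big(\int_0^T\varphi\,d(S-\mu)\Big)^2-\int_0^T\varphi^2ds.$$

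Under $\mu$, its mean is zero for every rule. Under $\mu+\varepsilon\nu$ and the exogenous rule, its mean is $\varepsilon^2\int m_\varphi^2\,dF>0$. Its variance is uniformly bounded, so Chebyshev's inequality gives $N_{\rm ex}=O(\varepsilon^{-4})$.

*The exponential bound.* Since $\mathcal I_0(\nu)>0$, there is $\beta>0$ such that $E=\{t:|h_t|\ge\beta\}$ has positive $F$-measure. Count the orders with

$$T\in E\quad\text{and}\quad\int h_T\,d(S-\mu)>x|h_T|.$$

Under $\mu$, this event has probability at most $\pi=\Lambda F(E)\bar\Phi(x)$. Under $\mu+\varepsilon\nu$, its probability is at least

$$\Lambda^{-1}F(E)\bar\Phi(x-\varepsilon\beta)\ge\Lambda^{-2}e^{\varepsilon\beta x-\varepsilon^2\beta^2/2}\,\pi.$$

For $x=K/\varepsilon$ with $K$ large, this is at least $2\pi$. A binomial test then succeeds with $O(1/\pi)=\exp(O(\varepsilon^{-2}))$ orders. ∎

### A.4 Proof of Theorem 3

**Lemma 6.** Let $m:[a,b]\to\mathbb R^r$ be continuous with $\int m\,dF=0$, and let $\gamma$ be a nondegenerate centered Gaussian density on $\mathbb R^r$. For each $\varepsilon>0$ there are $T'\sim F$ and random vectors $X_0,X_1$ such that

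$$X_0=X_1+\varepsilon m(T'),$$

and $X_0$ and $X_1$ have the same density. This density is at most $\gamma/p_1$, where $0<p_1=1-O(\varepsilon)$. If $r=1$ and $\gamma$ has variance $a$, one can take $p_1=2\bar\Phi\big(\varepsilon(\max m-\min m)/(2\sqrt a)\big)$.

*Proof.* The probability measures $G$ on $[a,b]$ with $\int m\,dG=0$ form a compact metrizable convex set. Its extreme points have at most $r+1$ atoms (Winkler, 1988), and $F$ is a mixture of them by Choquet's theorem.

Take such a measure $G=\sum_i\pi_i\delta_{t_i}$, and write $m_i=m(t_i)$. Draw $T'\sim G$. On $\{T'=t_i\}$, set $Z=\sum_{j\ne i}U_jm_j$, where the $U_j$ are independent and uniform on $[0,1]$. With $\chi(z)=(e^z-1)/z$,

$$\mathbb Ee^{\mathrm i\xi\cdot(Z+m(T'))}-\mathbb Ee^{\mathrm i\xi\cdot Z}=\Big(\mathrm i\xi\cdot\sum_i\pi_im_i\Big)\prod_j\chi(\mathrm i\xi\cdot m_j)=0.$$

After mixing over $G$, we have $T'\sim F$, and $Z$ and $Z+m(T')$ have the same law. The vector $Z$ lies in a fixed compact set $\mathcal Z$, which can be taken to be $[\min m,\max m]$ when $r=1$.

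Let $w(y)=\min_{z\in\mathcal Z}\gamma(y+\varepsilon z)$ and $p_1=\int w$. Then $0<p_1=1-O(\varepsilon)$, and $p_1$ has the stated value when $r=1$. Draw $Y$ independently with density $w/p_1$. Set $X_1=Y+\varepsilon Z$ and $X_0=X_1+\varepsilon m(T')$. Their common density is $\mathbb Ew(x-\varepsilon Z)/p_1\le\gamma(x)/p_1$. ∎

We use the lemma as follows. Index the curves $\mu+k\varepsilon\nu$ by $k\in\{0,1\}$. Let $X$ be a vector of Wiener integrals with density $\gamma$, known by time $a$. Under curve $k$, use rejection sampling on $X$ to *select* the order with probability $p_1$, and attach a candidate duration $T'$. Do this so that, given selection, $(X,T')$ has the law of $(X_k,T')$. Two properties follow.

- Given selection, the law of $(\bar X,T')$ does not depend on $k$, where $\bar X=X+k\varepsilon m(T')$.
- Given selection, the law of $X$ does not depend on $k$.

*Proof of (a).* Take $X=W_a$ and $m=\nu$. Stop selected orders at $T'$ and all others at $t_0$. A selected order records $\bar X+W_{T'}-W_a$, whose joint law with $T'$ is free of $k$ by the first property. An unselected order records $X+W_{t_0}-W_a$, because $\nu(t_0)=0$. Its law is free of $k$ by the second property. Here $q=1-p_1$. ∎

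*Proof of (b).* Enlarging the design only strengthens the claim. We may therefore assume that $V$ has a basis $1,u,\psi_1,\dots,\psi_d$. Put

$$\tau=\min(\mathcal B\cup\{1\}),\qquad s_0=\tau a/2,\qquad b'=2b/\tau.$$

Elements of $V_{b'}$ are affine on $[0,2b]$, so they are determined by their restrictions to $(b,b']$. We can thus extend $h$ so that

$$\int_0^{b'}\varphi h\,ds=0\quad\text{for all }\varphi\in V_{b'}. \tag{11}$$

Let $\mathbf e=(1,s)$, $M_t=\int_0^t\mathbf e\,dW$ and $m(t)=\int_0^t\mathbf eh\,ds$. By hypothesis $\int m\,dF=0$. Select orders using $X=M_{s_0}$.

For $t\in[a,b]$, put $\Delta_t=M_t-X$ and $R_t=\big(\int_0^t\psi_i(s/t)\,dW_s\big)_{i\le d}$. Gaussian regression gives

$$R_t=L_tX+L'_t\Delta_t+\Xi_t,$$

where $\Xi_t$ is independent of $(X,\Delta_t)$. Elements of $V_t$ have no breakpoint at $s_0$, so $V_t\cap(P_{s_0}C+P_tC)=P_tC$. The covariance of $\Xi_t$ is therefore nonsingular. By continuity, it is uniformly so on $[a,b]$.

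Under curve $k$, the record at the candidate duration $T'=t$ is

$$\big(\bar X+\Delta_t,\ \ L_t\bar X+L'_t\Delta_t+\Xi_t+k\varepsilon z(t)\big), \tag{12}$$

for a bounded deterministic function $z$. The laws of $\Xi_t$ and $\Xi_t+\varepsilon z(t)$ have a common component of mass $p_2$. We can choose $p_2$ independent of $t$, with $0<p_2=1-O(\varepsilon)$.

At time $t$, use rejection sampling on $\Xi_t$ to *accept* the selected order with probability $p_2$, so that $\Xi_t+k\varepsilon z(t)$ follows this common component. If $d=0$, accept every selected order. Stop accepted orders at $T'$ and all others at $b'$. The duration law is then $(1-q)F+q\delta_{b'}$, with $q=1-p_1p_2$. By (12) and the first property, the law of an accepted record is free of $k$.

It remains to consider orders that run until $b'$. Given acceptance, the law of $X$ is free of $k$, and $M_b-X$ is independent of $X$ with its unconditional Gaussian law. So the law of $M_b$ on the acceptance event is free of $k$. Subtracting it from the unconditional law, the same holds on the complementary event.

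By (11), the record at $b'$ has no shift. It is a fixed linear function of $M_b$ and of the independent increments after $b$. Its law is therefore also free of $k$. ∎

### A.5 Proof of Theorem 4

Let $Z_i=W(w_i)/|w_i|$ and $d=(d_1,d_2)$. Let $\gamma$ and $\gamma'$ be the laws of $Z=(Z_1,Z_2)$ and $Z+d$. Under the curve $\mu+k\nu$, the normalized record at $t_1$ is $Z_1+kd_1$. At $t_2$ it is $Z_2+kd_2$ plus Gaussian noise that is independent of the past at $t_1$.

Convolution with a Gaussian is injective, so this noise does not affect whether the two laws agree. A rule therefore matters only through its conditional probability $\pi\in[0,1]$ of stopping at $t_1$ given $Z+kd$. Under $\mu$, it yields a pair of measures: the first marginal of $\pi\gamma$ and the second marginal of $(1-\pi)\gamma$. These pairs form a convex, weakly compact subset of $L^1(\mathbb R)^2$. The same holds for $\gamma'$, and the curves are equivalent exactly when the two sets meet.

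By the separation theorem, the sets are disjoint exactly when there are bounded $f_1,f_2$ with

$$\int\max\{f_1(z_1),f_2(z_2)\}\,d\gamma<\int\min\{f_1(z_1),f_2(z_2)\}\,d\gamma'.$$

Passing to level sets, we see that equivalence holds if and only if

$$\gamma'(A\times B)+\gamma(A^c\times B^c)\le1\quad\text{for all Borel }A,B\subseteq\mathbb R. \tag{13}$$

*Necessity.* For $A=(d_1/2,\infty)$ and $B=(d_2/2,\infty)$, both terms in (13) equal $\Phi_\varrho(d/2)$.

*Sufficiency.* Borell's (1985) inequality states that, for $\varrho\ge0$, if $A$ and $B$ have standard Gaussian measures $\Phi(x_1)$ and $\Phi(x_2)$, then $\gamma(A\times B)\le\Phi_\varrho(x_1,x_2)$. We may assume that $x=(x_1,x_2)$ is finite, since otherwise one term in (13) vanishes.

By the Neyman–Pearson lemma, $\mathbb P(Z_1+d_1\in A)\le\Phi(x_1+d_1)$, and similarly for $B$. Applying Borell's inequality twice gives

$$\gamma'(A\times B)\le\Phi_\varrho(x+d),\qquad\gamma(A^c\times B^c)\le\Phi_\varrho(-x).$$

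Ehrhard's (1983) inequality states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Applied to quadrants, it gives

$$\Phi^{-1}\big(\Phi_\varrho(x+d)\big)+\Phi^{-1}\big(\Phi_\varrho(-x)\big)\le2\,\Phi^{-1}\big(\Phi_\varrho(d/2)\big)\le0.$$

Hence $\Phi_\varrho(x+d)+\Phi_\varrho(-x)\le1$, which proves (13). ∎
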